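\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\bfe}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Weighted Binomial Channel: On the Limits of Uniqueness and Sharp Bounds on the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-achieving input of the binomial channel with $n$ trials is known to be unique, symmetric, and supported on at most $2+\lfloor n/2\rfloor$ points. The proof of uniqueness rests on total positivity. We ask how much of this survives when the binomial coefficients are replaced by arbitrary positive weights $w_0,\ldots,w_n$ and the input ranges over a closed subinterval of $[0,1]$. This change preserves total positivity and models unequal or interacting trials. The answer is governed by the number $c$ of conjugate pairs of non-real zeros of $\sum_y w_yz^y$. The first part of the paper shows that every optimal input has at most $n+1+c$ mass points and that the optimal inputs form a polytope of dimension at most $c$. In particular, the optimal input is unique if all zeros are real.

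The second part gives matching examples. For every $n$ and every $c\le n/2$, both bounds are attained by suitable weights and a suitable interval, which can be taken to be $[0,1]$ when $n\ge 2c+2$. The largest possible support therefore has exactly $\lfloor 3n/2\rfloor+1$ points, and at most one point is lost by insisting on the interval $[0,1]$. For $n=2$ on $[0,1]$, uniqueness holds if and only if $w_1\ge(\rme-2)\sqrt{w_0w_2}$. Finally, for the binomial channel itself, $2+\lfloor n/2\rfloor$ is shown to be the exact worst case once a cost on the output is allowed.
\end{abstract}

\section{Introduction}

Fix $n\ge1$, positive weights $w_0,\ldots,w_n$, and a closed interval $\cX\subseteq[0,1]$ of positive length. The \emph{weighted binomial channel} has input $X\in\cX$, output $Y\in\{0,\ldots,n\}$, and transition law
\begin{equation}\label{eq:channel}
P_{Y|X}(y|x)=\frac{w_y\,x^y(1-x)^{n-y}}{\sum_{k=0}^n w_k\,x^k(1-x)^{n-k}}=\frac{w_yz^y}{Z(z)},
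\qquad z=\frac{x}{1-x},\qquad Z(z)=\sum_{y=0}^nw_yz^y .
\end{equation}
Its capacity is
\begin{equation}
C=\max_{P_X:\,X\in\cX}I(X;Y),
\end{equation}
and our subject is the set $\cP^\star$ of all maximizers.

The binomial channel is the case $Z(z)=(1+z)^n$. If $Z(z)=\prod_j(z+a_j)$ has only real zeros, then $Y$ counts the successes in $n$ independent trials with success probabilities $z/(z+a_j)$. General weights describe interacting trials. For example, $Y$ may be the number of occupied sites of a cooperative receptor at ligand concentration $z$, in which case $Z$ is the binding polynomial \cite{WymanGill}. For all weights, \eqref{eq:channel} is an exponential family, and hence a strictly totally positive kernel on $0<x<1$.

\subsection{Literature Review}

The capacity of the binomial channel was studied in \cite{Komninakis} and, with a restricted input interval, in \cite{Farsad}. Since there are $n+1$ outputs, a convexity argument of Witsenhausen \cite{Witsenhausen} provides \emph{some} optimal input with at most $n+1$ mass points. It gives no information on the other optimal inputs.

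The closest work to ours is that of Zieder, Favano, Barletta and Dytso \cite{Zieder}. For the binomial channel, they show that the optimal input is unique and symmetric and has at most $2+\lfloor n/2\rfloor$ mass points. Their proof of uniqueness has two ingredients. First, by total positivity, any $n+1$ inputs have linearly independent output laws. Second, the KKT conditions hold with equality at no more than $n+1$ points. The first ingredient holds for all weights. The second is obtained from a derivative calculation that is particular to the binomial law, and it is the one examined here.

The subsequent papers \cite{Baniasadi,Favano} raise the lower bound on the support size for the binomial channel from order $\sqrt n$ to order $\sqrt{n\log\log n}$, and retain the upper bound of \cite{Zieder}. Exact growth laws for the support have recently been obtained for the peak-constrained Gaussian and Poisson channels \cite{FanGauss,FanPoisson}. In those channels the output distribution determines the input distribution, so the difficulty studied here does not arise. We know of no earlier uniqueness theorem for unequal trials, and of no earlier determination of the largest support of an optimal input in the class \eqref{eq:channel}.

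Our upper bound is related to the Hawaii conjecture of Craven, Csordas and Smith \cite{CCS}, proved by Tyaglov \cite{Tyaglov}. It states that, for a nonconstant real polynomial $p$, the function $(p'/p)'$ has no more real zeros than $p$ has non-real zeros. We need a version for $(zp'/p)'$, and obtain it by adapting Tyaglov's induction.

\subsection{Outline and Contributions}

Sec.~\ref{sec:prelim} collects the KKT conditions and two zero-counting lemmas. Sec.~\ref{sec:upper} contains the upper bounds. Sec.~\ref{sec:card} bounds the support of every optimal input in terms of the zeros of $Z$, and Sec.~\ref{sec:unique} deduces that $\dim\cP^\star$ is at most the number of conjugate pairs of non-real zeros. This extends the uniqueness theorem and the cardinality bound of \cite{Zieder} to all $Z$ with real zeros.

Sec.~\ref{sec:examples} contains the examples. Sec.~\ref{sec:two} solves the case $n=2$, $\cX=[0,1]$, and shows that total positivity and channel symmetry imply neither uniqueness nor symmetry of the optimal input. Sec.~\ref{sec:tight} uses this case as a building block for channels with $n+1+c$ mass points and a $c$-dimensional set of optimal inputs. Sec.~\ref{sec:cost} returns to the binomial channel and shows that the bound $2+\lfloor n/2\rfloor$ is attained under an output cost.

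\subsection{Notation}

Logarithms are natural. An input is described interchangeably by $x\in[0,1]$, by $z=x/(1-x)$, or by $\theta=\log z\in[-\infty,\infty]$. Values at the endpoints are defined by continuity. The point mass at output $y$ is $\bfe_y$, and $[r]=\{1,\ldots,r\}$.

Throughout, $Z$ has $2c$ non-real zeros, counted with multiplicity. Its distinct real zeros $\zeta_1,\ldots,\zeta_\ell$ are negative and have multiplicities $m_1,\ldots,m_\ell$, so that $n=2c+\sum_jm_j$. The conditional mean of $Y$ is the rational function
\begin{equation}
\mu(z)=\frac{zZ'(z)}{Z(z)} .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions}

For a nonnegative vector $v=(v_0,\ldots,v_n)$, not necessarily normalized, let
\begin{equation}
i(x;v)=\sum_{y=0}^nP_{Y|X}(y|x)\log\frac{P_{Y|X}(y|x)}{v_y}.
\end{equation}
If $v$ is positive, this function is continuous on $[0,1]$, and \eqref{eq:channel} gives
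\begin{equation}\label{eq:iform}
i(x;v)=\mu(z)\log z-\log Z(z)+\frac{B_v(z)}{Z(z)},
\qquad B_v(z)=\sum_{y=0}^nw_y\log\Big(\frac{w_y}{v_y}\Big)z^y .
\end{equation}
As $v$ runs over the positive vectors, $B_v$ runs over all real polynomials of degree at most $n$.

The following facts are standard \cite{Kemperman,CISS}.

\begin{lemma}\label{lem:KKT}
An optimal input exists, and all optimal inputs induce the same output distribution $P_{Y^\star}$. An input with output distribution $P_Y$ is optimal if and only if every point of its support maximizes $i(\cdot\,;P_Y)$ over $\cX$. The maximum is then equal to $C$.
\end{lemma}

Since $C$ is finite, $P_{Y^\star}$ is positive. Every optimal input is supported on the set
\begin{equation}
\cA=\{x\in\cX:\ i(x;P_{Y^\star})=C\}.
\end{equation}
We will certify our examples as follows.

\begin{lemma}\label{lem:cert}
Let $v$ be a positive vector with $i(\cdot\,;v)\le0$ on $\cX$. Suppose that $v=\sum_j\pi_jP_{Y|X}(\cdot|x_j)$, where $\pi_j\ge0$ and the $x_j\in\cX$ are zeros of $i(\cdot\,;v)$. Then $C=\log\sum_yv_y$, the input with masses $\rme^{-C}\pi_j$ at the points $x_j$ is optimal, and $\cA$ is the set of zeros of $i(\cdot\,;v)$ in $\cX$.
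\end{lemma}
\begin{proof}
Let $S=\sum_yv_y=\sum_j\pi_j$. The input with masses $\pi_j/S$ has output $v/S$, and $i(x;v/S)=i(x;v)+\log S$. Now apply Lemma~\ref{lem:KKT}.
\end{proof}

The next lemma is the rank argument of \cite[Prop.~4]{Zieder}, with its consequences for $\cP^\star$.

\begin{lemma}\label{lem:rank}
The laws $P_{Y|X}(\cdot|x)$ at any $n+1$ distinct points of $[0,1]$ are linearly independent. If $\cA$ is finite, then $\cP^\star$ is a polytope and
\begin{equation}
\dim\cP^\star\le\max\{|\cA|-n-1,\,0\},
\end{equation}
with equality if some optimal input has support $\cA$. An optimal input with at most $n+1$ mass points is a vertex of $\cP^\star$.
\end{lemma}
\begin{proof}
A nontrivial linear combination of the functions $x^y(1-x)^{n-y}$ is a nonzero polynomial of degree at most $n$, so it cannot vanish at $n+1$ points. This proves independence. Hence the matrix $\sfA$ with columns $P_{Y|X}(\cdot|x)$, $x\in\cA$, has rank $\min\{|\cA|,n+1\}$. By Lemma~\ref{lem:KKT}, $\cP^\star=\{\pi\ge0:\sfA\pi=P_{Y^\star}\}$, and the remaining claims follow.
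\end{proof}

\subsection{Zero-Counting Preliminaries}

The first lemma converts a count of zeros on the positive axis into a count of sign changes on the negative axis. Its proof is the usual orthogonality argument from rational interpolation of Markov functions; see, e.g., \cite{NikishinSorokin}.

\begin{lemma}\label{lem:log}
Let $U$ and $V\not\equiv0$ be real polynomials of degree at most $d$, and suppose that $V$ changes sign $S$ times on $(-\infty,0)$. Then $V(z)\log z+U(z)$ has at most $d+1+S$ distinct positive zeros.
\end{lemma}
\begin{proof}
Suppose that $z_1,\ldots,z_N$ are distinct positive zeros, with $N=d+2+S$. Multiply $U$ and $V$ by the monic polynomial of degree $S$ that vanishes at the sign changes of $V$ on $(-\infty,0)$. The resulting polynomials $\tilde U,\tilde V$ have degree at most $N-2$, and $\tilde V$ does not change sign on $(-\infty,0)$.

The divided difference $\Lambda[f]=\sum_kf(z_k)/\prod_{l\ne k}(z_k-z_l)$ annihilates polynomials of degree at most $N-2$, and $\Lambda[1/(z+t)]=(-1)^{N-1}/\prod_k(z_k+t)$ for $t\ge0$. Moreover, $(\tilde V(z)-\tilde V(-t))/(z+t)$ is a polynomial in $z$ of degree less than $N-2$. Using $\log z=\int_0^\infty\big(\frac1{1+t}-\frac1{z+t}\big)\rmd t$, we obtain
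\begin{equation}
0=\Lambda[\tilde V\log z+\tilde U]=(-1)^N\int_0^\infty\frac{\tilde V(-t)}{\prod_k(z_k+t)}\,\rmd t\ne0,
\end{equation}
a contradiction.
\end{proof}

The second lemma is the Hawaii-type bound.

\begin{lemma}\label{lem:hawaii}
The function $\mu'$ changes sign at most $2c$ times on $(-\infty,0)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hawaii}.
\end{IEEEproof}

\section{Properties of the Capacity-Achieving Distributions}\label{sec:upper}

The results of this section hold for all positive weights and all input intervals.

\subsection{Bounds on the Cardinality}\label{sec:card}

\begin{theorem}\label{thm:upper}
For every positive vector $v$, the function $i(\cdot\,;v)$ attains its maximum over $\cX$ at no more than
\begin{equation}\label{eq:KZ}
K_Z=1+3c+\sum_{j=1}^{\ell}\Big(\Big\lfloor\frac{m_j}{2}\Big\rfloor+1\Big)
\end{equation}
points. In particular, every optimal input is discrete, and
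\begin{equation}\label{eq:upper}
|\cA|\le K_Z\le n+1+c\le\Big\lfloor\frac{3n}{2}\Big\rfloor+1 .
\end{equation}
\end{theorem}
\begin{proof}
Since $\mu(z)/z=Z'(z)/Z(z)$, differentiating \eqref{eq:iform} gives
\begin{equation}\label{eq:deriv}
\frac{\rmd}{\rmd z}\,i(x;v)=\mu'(z)\log z+\Big(\frac{B_v}{Z}\Big)'(z).
\end{equation}
Let $Z_0$ be the monic polynomial of degree $2c$ formed from the non-real zeros of $Z$. It is positive on $\bbR$. Put
\begin{equation}
\Pi(z)=Z_0(z)^2\prod_{j=1}^\ell(z-\zeta_j)^{m_j+1},\qquad V=\Pi\,\mu',\qquad U=\Pi\,(B_v/Z)'.
\end{equation}
At a zero of $Z$ of multiplicity $m$, the function $\mu'$ has a pole of order exactly two, and $(B_v/Z)'$ has a pole of order at most $m+1\le 2m$. Both functions are $O(z^{-2})$ at infinity. Therefore $U$ and $V\not\equiv0$ are real polynomials of degree at most
\begin{equation}
d=4c+\sum_{j}(m_j+1)-2 .
\end{equation}

The polynomial $\Pi$ changes sign exactly at those $\zeta_j$ for which $m_j$ is even. Let $\ell_0$ be their number. By Lemma~\ref{lem:hawaii}, $V$ changes sign at most $2c+\ell_0$ times on $(-\infty,0)$. By Lemma~\ref{lem:log}, the number of positive zeros of \eqref{eq:deriv} is at most
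\begin{equation}
d+1+2c+\ell_0=6c-1+2\sum_j\Big(\Big\lfloor\frac{m_j}{2}\Big\rfloor+1\Big)=2K_Z-3 .
\end{equation}

Now take $K\ge2$ distinct maximizers. All but the two outermost are interior critical points, and Rolle's theorem gives another critical point between any two consecutive maximizers. Hence $2K-3\le2K_Z-3$, that is, $K\le K_Z$.

Finally, \eqref{eq:upper} follows by taking $v=P_{Y^\star}$ and using $\lfloor m/2\rfloor+1\le m$ and $\sum_jm_j=n-2c$.
\end{proof}

For the binomial channel, $c=0$, $\ell=1$ and $m_1=n$. Thus $K_Z=2+\lfloor n/2\rfloor$, which is the bound of \cite[Thm.~2]{Zieder}. The gain of a factor of two over Witsenhausen's bound comes from the multiplicity of the zero, that is, from the trials being identical.

\subsection{Uniqueness of the Optimal Input Distribution}\label{sec:unique}

\begin{corollary}\label{cor:dim}
The set $\cP^\star$ is a polytope of dimension at most $c$. If all zeros of $Z$ are real, then the optimal input is unique and has at most $\min\{n+1,\ 1+\ell+\lfloor n/2\rfloor\}$ mass points.
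\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Lemma~\ref{lem:rank}.
\end{proof}

\section{Exact Solutions and Tightness of the Bounds}\label{sec:examples}

\subsection{Exact Capacity for $n=2$}\label{sec:two}

Let $n=2$ and $\cX=[0,1]$. Rescaling $z$ only relabels the inputs, and rescaling $Z$ has no effect. We may therefore assume that
\begin{equation}
Z(z)=1+wz+z^2,\qquad w=\frac{w_1}{\sqrt{w_0w_2}} .
\end{equation}
The output law at input $\theta$ is
\begin{equation}
p(\theta)=\big(p_0(\theta),p_1(\theta),p_2(\theta)\big)=\frac{(\rme^{-\theta},\,w,\,\rme^{\theta})}{w+2\cosh\theta}.
\end{equation}
Let $H(\theta)$ be its entropy, and let $M(\theta)=H(\theta)/p_1(\theta)$.

\begin{lemma}\label{lem:omega}
The function $\omega(\theta)=\rme^{\theta\coth\theta}-2\cosh\theta$ decreases strictly from $\rme-2$ to $0$ on $(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:omega}.
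\end{IEEEproof}

Set $\tau=0$ if $w\ge\rme-2$. Otherwise let $\tau>0$ solve $\omega(\tau)=w$. Put $\lambda=M(\tau)$.

\begin{theorem}\label{thm:two}
For $Z(z)=1+wz+z^2$ and $\cX=[0,1]$, the capacity is $C=\log(2+\rme^{-\lambda})$. Moreover:
\begin{itemize}
\item if $w\ge\rme-2$, the optimal input is unique, its support is $\{0,\frac12,1\}$, and $\rme^{-\lambda}=w(w+2)^{-1-2/w}$;
\item if $w<\rme-2$, the set $\cP^\star$ is a segment. Its endpoints have supports $\{0,x_\tau,1\}$ and $\{0,1-x_\tau,1\}$, where $x_\tau=1/(1+\rme^{\tau})<\frac12$. Only its midpoint is symmetric about $\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
Direct calculation gives
\begin{align}
wM(\theta)&=(w+2\cosh\theta)\log(w+2\cosh\theta)-w\log w-2\theta\sinh\theta,\\
wM'(\theta)&=2\sinh\theta\,\big(\log(w+2\cosh\theta)-\theta\coth\theta\big).
\end{align}
Thus $M$ is even, and for $\theta>0$ its derivative has the sign of $w-\omega(\theta)$. By Lemma~\ref{lem:omega}, $M$ decreases strictly on $[0,\tau]$ and increases strictly on $[\tau,\infty)$. For $v=(1,\rme^{-\lambda},1)$ we therefore have
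\begin{equation}\label{eq:twoKKT}
i(x;v)=-H(\theta)+\lambda p_1(\theta)=-p_1(\theta)\big(M(\theta)-\lambda\big)\le0,
\end{equation}
and $i(x;v)$ vanishes exactly at $\theta\in\{\pm\tau,\pm\infty\}$.

Let $\rho=\rme^{-\lambda}/p_1(\tau)$. With all $p_y$ evaluated at $\tau$,
\begin{equation}
\log\rho=\frac{p_0\log p_0+p_2\log p_2}{p_1}\le\frac{1-p_1}{p_1}\log(1-p_1),
\end{equation}
so that
\begin{equation}\label{eq:rho}
\rho\,(p_0+p_2)\le(1-p_1)^{1/p_1}<\frac1\rme .
\end{equation}
Hence, for either choice of sign, the representation
\begin{equation}
v=\big(1-\rho p_0(\pm\tau)\big)\bfe_0+\rho\,p(\pm\tau)+\big(1-\rho p_2(\pm\tau)\big)\bfe_2
\end{equation}
has positive coefficients. Lemma~\ref{lem:cert} gives the capacity, the set $\cA$, and an optimal three-point input for each sign.

If $\tau=0$, then $|\cA|=3$ and Lemma~\ref{lem:rank} gives uniqueness. If $\tau>0$, then $|\cA|=4$, and by Lemma~\ref{lem:rank} the two inputs are the vertices of a segment. The reflection $x\mapsto1-x$ exchanges them, so it fixes only the midpoint.
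\end{proof}

For $w=2$ we recover the value $\log(17/8)$ found in \cite{Zieder}. In general the channel describes two exchangeable trials whose correlation at $x=\frac12$ is $(2-w)/(2+w)$. Uniqueness fails exactly when this correlation exceeds $4/\rme-1\approx0.47$. The range $\rme-2\le w<2$ shows that real zeros are not necessary for uniqueness.

All these channels satisfy $P_{Y|X}(y|x)=P_{Y|X}(2-y|1-x)$. Thus the symmetry of every optimal input of the binomial channel \cite[Prop.~2]{Zieder} does not follow from the symmetry of the channel alone. It does follow once uniqueness is known.

\subsection{Tightness of the Bounds for Every $n$}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Let $n\ge1$ and $0\le c\le n/2$ be integers. There are positive weights, for which $Z$ has exactly $2c$ non-real zeros, and an interval $\cX$ such that:
\begin{itemize}
\item some optimal input has exactly $n+1+c$ mass points; and
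\item $\cP^\star$ has dimension $c$ and has at least $2^c$ vertices with exactly $n+1$ mass points each.
\end{itemize}
If $n\ge2c+2$, one can take $\cX=[0,1]$.
\end{theorem}

The channel will be a sum of independent blocks that respond at widely separated values of $\theta$. Each block is either a single trial or a correlated pair from Theorem~\ref{thm:two}. Each pair contributes two mass points, and each gap between blocks contributes one. The difficulty is that the blocks perturb one another, whereas all the maxima of $i(\cdot\,;v)$ must have exactly the same height.

We restore equality with the Poincar\'e--Miranda theorem \cite{Kulpa}: a continuous map from a box in $\bbR^m$ to $\bbR^m$ has a zero if, for each $j$, its $j$-th component is negative on the lower $j$-th face and positive on the upper $j$-th face.

\begin{proof}
The construction depends on a small number $\delta>0$. All constants may depend on $n$, but not on $\delta$ or on the parameters in \eqref{eq:box} below. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly in those parameters. The quantities $p,H,M,\tau,\lambda,\rho$ are those of Sec.~\ref{sec:two} for $w=\frac12<\rme-2$. In particular, $\tau>0$.

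\emph{Step 1: The channel.}
Let $r=n-c$. Choose block sizes $d_1,\ldots,d_r\in\{1,2\}$ so that the set $\cK=\{k:d_k=2\}$ has $c$ elements. If $n\ge2c+2$, take $d_1=d_r=1$ and put $\chi=1$. Otherwise put $\chi=0$. Let $Z_k(z)=1+z/2+z^2$ for $k\in\cK$, and $Z_k(z)=1+z$ for $k\notin\cK$. Given gaps $G_k>0$, define the centers $T_1=0$, $T_{k+1}=T_k+G_k$, and put
\begin{equation}
Z(z)=\prod_{k=1}^rZ_k(\rme^{-T_k}z).
\end{equation}
This polynomial has degree $n$, positive coefficients, and exactly $2c$ non-real zeros.

Let $p^{(k)}(t)$ be the output law of the channel $Z_k$ at $\theta=t$, and let $H_k(t)$ be its entropy. At input $\theta$, the output $Y$ is distributed as a sum of independent variables with laws $p^{(k)}(\theta-T_k)$.

Suppose that each $f_k$ is a linear combination of the entries of $p^{(k)}$; constants are such combinations. Then there is a positive vector $v$ with
\begin{equation}\label{eq:additive}
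i(x;v)=\sum_{k=1}^r\big(f_k-H_k\big)(\theta-T_k).
\end{equation}
To see this, apply \eqref{eq:iform} to each block with the all-ones vector, for which $i=-H_k$. Both $\mu$ and $\log Z$ are additive over the blocks. So the right side of \eqref{eq:additive} equals $\mu\log z-\log Z$ plus a sum of fractions, the $k$-th having denominator $Z_k(\rme^{-T_k}z)$ and numerator of degree at most $d_k$. This sum is of the form $B_v/Z$.

\emph{Step 2: The profile of one block.}
Since $p_2(t)/p_1(t)=2\rme^t$ is injective, there are linear combinations $g_+,g_-$ of $p_1,p_2$ with $g_\pm(\pm\tau)=1$ and $g_\pm(\mp\tau)=0$. They are bounded, and $g_\pm(t)=O(\rme^t)$. Fix $\varepsilon\in(0,\tau)$ so small that
\begin{equation}\label{eq:g}
g_\pm-|g_\mp|\ge\tfrac12\quad\text{on}\quad W_\pm=[\pm\tau-\varepsilon,\ \pm\tau+\varepsilon].
\end{equation}
Let $\lambda_\delta=\min_{W_+}(H-\delta)/p_1$, so that $\lambda-O(\delta)\le\lambda_\delta\le\lambda$. Define $\phi_k=-H+\lambda_\delta p_1$ for $k\in\cK$, and $\phi_k=-H_k$ for $k\notin\cK$. There are constants $\kappa,\kappa'>0$ such that
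\begin{align}
&-\kappa'(1+|t|)\rme^{-|t|}\le\phi_k(t)\le0 &&\text{for all $k$ and $t$},\label{eq:P1}\\
&\phi_k(t)\le-\kappa\,\rme^{-|t|} &&\text{unless $k\in\cK$ and $t\in W_-\cup W_+$},\label{eq:P2}\\
&\max_{W_+}\phi_k=\max_{W_-}\phi_k=-\delta &&\text{for $k\in\cK$}.\label{eq:P3}
\end{align}
The lower bound in \eqref{eq:P1} follows from the explicit form of the laws. For $k\in\cK$, the upper bounds follow from $\phi_k\le-p_1(M-\lambda)$, because $M-\lambda$ is nonnegative and is bounded away from zero outside $W_-\cup W_+$. For $k\notin\cK$, they follow from $H_k(t)\ge\frac12\rme^{-|t|}$. Finally, \eqref{eq:P3} follows from the definition of $\lambda_\delta$ and the evenness of $\phi_k$.

\emph{Step 3: Equalizing the maxima.}
Put $L=\log(1/\delta)$ and $\eta_k=\delta^{3/2}L^k$. Consider the box of parameters
\begin{equation}\label{eq:box}
G_k\in\big[\tfrac74L,\,3L\big]\quad(k\in[r-1]),\qquad
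\gamma_k^+,\gamma_k^-\in[-\eta_k,\eta_k]\quad(k\in\cK).
\end{equation}
Define
\begin{align}
\Gamma(\theta)&=\sum_{k\in\cK}\big(\gamma_k^+g_+(\theta-T_k)+\gamma_k^-g_-(\theta-T_k)\big),\\
E(\theta)&=\chi\left(\frac{\delta}{1+\rme^{\theta-T_1}}+\frac{\delta+\Gamma(\infty)}{1+\rme^{T_r-\theta}}\right),\\
\Phi(\theta)&=\delta+\sum_{k=1}^r\phi_k(\theta-T_k)+\Gamma(\theta)-E(\theta).
\end{align}
When $\chi=1$, the two terms of $E$ are multiples of entries of $p^{(1)}(\theta-T_1)$ and $p^{(r)}(\theta-T_r)$. Hence, by \eqref{eq:additive}, $\Phi=i(\cdot\,;v)$ for a positive vector $v$. Also $\sup|\Gamma|=O(\eta_r)=o(\delta)$. So for small $\delta$ we have $E\ge0$ and
\begin{equation}\label{eq:one}
\Phi(\theta)\le2\delta+\phi_l(\theta-T_l)\qquad\text{for all $\theta$ and all $l\in[r]$}.
\end{equation}

To the parameter $G_k$ we attach the interval $J_k=[T_k+2\tau,\ T_{k+1}-2\tau]$, and to $\gamma_k^\pm$ the interval $T_k+W_\pm$. These intervals are pairwise disjoint. The maximum of $\Phi$ over each of them is continuous in the parameters. We now check its sign on the two corresponding faces of the box.

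If $G_k=\frac74L$, every point of $J_k$ is within $\frac78L$ of $T_k$ or $T_{k+1}$. By \eqref{eq:P2} and \eqref{eq:one},
\begin{equation}
\max_{J_k}\Phi\le2\delta-\kappa\,\delta^{7/8}<0 .
\end{equation}
If $G_k=3L$, the midpoint of $J_k$ is at distance at least $\frac32L$ from every center. There, by \eqref{eq:P1}, the terms $\phi_l$ are $O(L\delta^{3/2})$, while $E=O(\delta^{5/2})$. Thus $\max_{J_k}\Phi\ge\delta-o(\delta)>0$.

Next let $k\in\cK$ and $\theta=T_k+t$ with $t\in W_-\cup W_+$. All other centers are at distance at least $\frac74L-2\tau$. Consequently:
\begin{itemize}
\item the terms $\phi_l$ with $l\ne k$ are $O(L\delta^{7/4})$;
\item the terms of $\Gamma$ with index $l>k$ are $O(\eta_r\delta^{7/4})$, and those with $l<k$ are $O(\eta_k/L)$;
\item $E=O(\delta^{11/4})$, because $1<k<r$ whenever $\chi=1$.
\end{itemize}
All of these are $o(\eta_k)$, and so
\begin{equation}
\Phi(T_k+t)=\delta+\phi_k(t)+\big[\gamma_k^+g_+(t)+\gamma_k^-g_-(t)\big]+o(\eta_k).
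\end{equation}
Suppose that $|\gamma_k^+|=\eta_k$. By \eqref{eq:g}, on $W_+$ the bracket has the sign of $\gamma_k^+$ and modulus at least $\eta_k/2$. By \eqref{eq:P3}, the maximum of $\Phi$ over $T_k+W_+$ then has the sign of $\gamma_k^+$. The same argument applies to $\gamma_k^-$ and $T_k+W_-$.

For every small $\delta$, the Poincar\'e--Miranda theorem now provides parameters for which all these maxima are zero. (For $n=1$ there is nothing to choose.) Fix such parameters, and select zeros of $\Phi$
\begin{equation}
\theta_k\in J_k\quad(k\in[r-1]),\qquad\theta_k^\pm\in T_k+W_\pm\quad(k\in\cK).
\end{equation}

\emph{Step 4: The input interval.}
By \eqref{eq:P2} and \eqref{eq:one}, $\Phi\le2\delta-\kappa\rme^{-2\tau}<0$ at every point that is within $2\tau$ of a center and lies in none of the intervals $T_k+W_\pm$, $k\in\cK$. Hence $\Phi\le0$ on $[T_1-2\tau,\ T_r+2\tau]$, with strict inequality at both ends.

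If $\chi=0$, then $\Phi(-\infty)=\delta>0$ and $\Phi(\infty)=\delta+\Gamma(\infty)>0$. Let $\theta_0$ be the largest zero of $\Phi$ below $T_1-2\tau$, and let $\theta_r$ be the smallest zero above $T_r+2\tau$.

If $\chi=1$, then $\delta+\Gamma-E$ vanishes at $\pm\infty$. Each of its nonconstant terms has a coefficient of size $O(\delta)$ and approaches its limits at the rate $\rme^{-|\theta-T_k|}$, where $T_k$ is its center. Therefore $\delta+\Gamma-E$ is $O(\delta\rme^{\theta-T_1})$ for $\theta\le T_1$ and $O(\delta\rme^{T_r-\theta})$ for $\theta\ge T_r$. By \eqref{eq:P2} for $k=1$ and $k=r$, we get $\Phi<0$ on both half-lines, while $\Phi(\pm\infty)=0$. Put $\theta_0=-\infty$ and $\theta_r=\infty$.

In both cases let $\cX$ correspond to $[\theta_0,\theta_r]$, so that $\cX=[0,1]$ when $\chi=1$. Then $i(\cdot\,;v)\le0$ on $\cX$, and we have found $r+1+2c=n+1+c$ distinct zeros.

\emph{Step 5: Positivity of the masses.}
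Let $n_k=d_1+\cdots+d_k$ and $n_0=0$, and let $\delta\to0$. By \eqref{eq:P2} and \eqref{eq:one}, the distance from $\theta_k$ to every center tends to infinity, for $0\le k\le r$. Thus $P_{Y|X}(\cdot|\theta_k)\to\bfe_{n_k}$. At $\theta_k^\pm=T_k+t$, inequality \eqref{eq:one} gives $p_1(t)(M(t)-\lambda)\le2\delta$, which forces $t\to\pm\tau$. Thus $P_{Y|X}(\cdot|\theta_k^\pm)$ tends to the law $p(\pm\tau)$ placed on the outputs $n_k-2,\,n_k-1,\,n_k$.

For a choice of signs $s\in\{+,-\}^{\cK}$, let $\sfA_s$ be the square matrix whose columns are the output laws at the $n+1$ points
\begin{equation}\label{eq:points}
\theta_0,\ldots,\theta_r\quad\text{and}\quad\theta_k^{s_k}\ \ (k\in\cK).
\end{equation}
Its limit is invertible. Indeed, the limiting columns include all the $\bfe_{n_k}$, and each remaining output $n_k-1$, $k\in\cK$, is charged only by the column of $\theta_k^{s_k}$.

The vanishing of $i(\cdot\,;v)$ at the points \eqref{eq:points} says that $-\sfA_s^{\mathsf T}\log v$ is the vector of entropies of the columns. Hence $v$ converges. Its limit has entries $1$ at the outputs $n_k$, and entries $\rme^{-\lambda}$ at the outputs $n_k-1$, $k\in\cK$.

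It follows that $\sfA_s^{-1}v$ converges as well. The limiting coefficient of $\theta_k^{s_k}$ is $\rme^{-\lambda}/p_1(\tau)=\rho>0$. The limiting coefficient of $\theta_k$ is $1$ minus the contributions of at most two adjacent pairs to the output $n_k$. By \eqref{eq:rho}, it is at least $1-2/\rme>0$.

For small $\delta$, all $2^c$ vectors $\sfA_s^{-1}v$ are therefore positive. By Lemma~\ref{lem:cert}, each yields an optimal input whose support is \eqref{eq:points}. The average of these inputs is optimal and has $n+1+c$ mass points. By Theorem~\ref{thm:upper}, its support is all of $\cA$. The claims about the dimension and the vertices follow from Lemma~\ref{lem:rank}.
\end{proof}

\begin{corollary}\label{cor:max}
Over all positive weights and all input intervals, the largest support of an optimal input has exactly $\lfloor3n/2\rfloor+1$ points, and the largest dimension of $\cP^\star$ is exactly $\lfloor n/2\rfloor$. For $\cX=[0,1]$ and $n\ge2$, the values $\lfloor3n/2\rfloor$ and $\lfloor n/2\rfloor-1$ are attained.
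\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper}, Corollary~\ref{cor:dim}, and Theorem~\ref{thm:tight} with $c=\lfloor n/2\rfloor$ and $c=\lfloor n/2\rfloor-1$.
\end{proof}

We add two comments.
\begin{itemize}
\item The case $c=0$, $n\ge2$ gives independent trials on $[0,1]$ whose unique optimal input has $n+1$ mass points. So Witsenhausen's bound cannot be improved in general for unequal trials.
\item For $\cX=[0,1]$ and $n=2$, Theorem~\ref{thm:two} attains $\lfloor3n/2\rfloor+1=4$ points. For $\cX=[0,1]$ and $n\ge3$, we have not determined whether the maximum is $\lfloor3n/2\rfloor$ or $\lfloor3n/2\rfloor+1$.
\end{itemize}

\subsection{The Binomial Channel with an Output Cost}\label{sec:cost}

Like the zero count in \cite{Zieder}, Theorem~\ref{thm:upper} does not use the fact that $v$ is the optimal output distribution. The next result shows that no argument valid for every positive $v$ can lower the binomial bound, even by one.

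\begin{prop}\label{prop:cost}
Consider the binomial channel on $[0,1]$ and the objective $I(X;Y)-\bbE[b(Y)]$, where $b$ is a real function on $\{0,\ldots,n\}$.
\begin{itemize}
\item For every $b$, each maximizer has at most $2+\lfloor n/2\rfloor$ mass points.
\item Let $P_X$ be any input whose support has $2+\lfloor n/2\rfloor$ points, contains $0$ and $1$, and is a symmetric set about $\frac12$. Then $P_X$ is the unique maximizer for some $b$.
\end{itemize}
\end{prop}
\begin{proof}
For this objective, the KKT conditions hold with $i(x;P_Y)$ replaced by $i(x;P_Y)-\bbE[b(Y)|X=x]=i(x;P_Y\rme^{b})$. The first claim thus follows from Theorem~\ref{thm:upper}.

For the second, let $k=\lfloor n/2\rfloor$, let $x_1,\ldots,x_k$ be the interior support points, and let $h$ be the binary entropy function. Let $Q$ be the polynomial of degree at most $2k+1$ that agrees with $h$ at $0$ and $1$, and agrees with $h$ to first order at each $x_j$. By uniqueness of the interpolant, $Q(x)=Q(1-x)$. Hence $\deg Q\le2k\le n$. For $x\in(0,1)$, the Hermite remainder formula gives some $\xi\in(0,1)$ with
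\begin{equation}
h(x)-Q(x)=\frac{h^{(2k+2)}(\xi)}{(2k+2)!}\,x(x-1)\prod_{j=1}^k(x-x_j)^2 .
\end{equation}
Since $h^{(2k+2)}(\xi)=-(2k)!\,\big(\xi^{-2k-1}+(1-\xi)^{-2k-1}\big)<0$, we have $Q\le h$, with equality exactly on the support of $P_X$.

For the binomial channel, $i(x;v)=-nh(x)+\sum_yP_{Y|X}(y|x)\log\big(\binom ny/v_y\big)$. The Bernstein polynomials span the polynomials of degree at most $n$, so there is a positive $v$ with $i(x;v)=n(Q(x)-h(x))$. The output $P_Y$ of $P_X$ is positive, and we set $b=\log(v/P_Y)$. For any input $\tilde X$ with output $\tilde Y$,
\begin{equation}
I(\tilde X;\tilde Y)-\bbE[b(\tilde Y)]=\bbE[i(\tilde X;v)]-D(P_{\tilde Y}\|P_Y)\le0 .
\end{equation}
Equality holds if and only if $\tilde X$ lies in the support of $P_X$ almost surely and $P_{\tilde Y}=P_Y$. Since $k+2\le n+1$, Lemma~\ref{lem:rank} shows that this means $P_{\tilde X}=P_X$.
\end{proof}

Proposition~\ref{prop:cost} makes no claim about the true support size of the binomial channel without a cost.

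\appendices

\section{Sign Changes of $\mu'$ on the Negative Axis}\label{app:hawaii}

The logarithmic derivative of $f(t)=Z(-\rme^t)$ is $\mu(-\rme^t)$. This function $f$ has infinitely many non-real zeros, so Tyaglov's theorem does not apply to it directly. We borrow his device of passing from $f$ to $f'-\sigma f$, with $\sigma$ the highest critical value of $f'/f$ \cite[Thm.~1.25]{Tyaglov}. We additionally require $\sigma\ge n$, which preserves the alternation of the coefficients.

\begin{lemma}\label{lem:exp}
Let $f(t)=\sum_{j=0}^na_j\rme^{jt}$, where $n\ge0$ and the $a_j$ are nonzero reals of alternating sign. Let $\Delta(f)\ge0$ be $n$ minus the number of real zeros of $f$, counted with multiplicity. Let $R(f)$ be the number of strict local minima of $u=f'/f$ away from its poles. Then $u'$ changes sign exactly $2R(f)$ times, and $2R(f)\le\Delta(f)$.
\end{lemma}
\begin{proof}
We use induction on $n+\Delta(f)$. If $n=0$, then $u\equiv0$ and there is nothing to prove.

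Let $n\ge1$. Then $u$ is a nonconstant rational function of $\rme^t$, and $u'<0$ on both sides of each real pole. The expansions
\begin{equation}
u=\frac{a_1}{a_0}\rme^t+O(\rme^{2t})\quad(t\to-\infty),\qquad
u=n-\frac{a_{n-1}}{a_n}\rme^{-t}+O(\rme^{-2t})\quad(t\to\infty)
\end{equation}
may be differentiated, and show that $u'<0$ near $\pm\infty$. Hence there are exactly $R(f)$ disjoint compact intervals $[\alpha,\beta]$, free of poles, on which $u$ increases from a local minimum to a local maximum, and $u'\le0$ elsewhere. We call these intervals \emph{rises}. This proves the first claim.

Let $\sigma$ be the largest among $n$ and the values $u(\beta)$ at the right ends of the rises. Let $k$ be the number of rises with $u(\beta)=\sigma$. Put
\begin{equation}
g=f'-\sigma f=(u-\sigma)f=\sum_{j=0}^n(j-\sigma)a_j\rme^{jt}.
\end{equation}
This is again a sum with alternating coefficients. Its degree is $n$ if $\sigma>n$, and $n-1$ if $\sigma=n$.

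The function $g$ has the following real zeros, which are distinct from one another.
\begin{itemize}
\item A zero of $f$ of multiplicity $m$ is a zero of $g$ of multiplicity $m-1$.
\item Between two consecutive poles, $u$ runs from $+\infty$ to $-\infty$, so $u-\sigma$ has a zero of odd order there. If $\sigma>n$ and $u$ has a pole, there is also such a zero to the right of the last pole, because $u(\infty)=n$.
\item Each of the $k$ local maxima at height $\sigma$ is a zero of $u-\sigma$ of even order.
\end{itemize}
Thus the number of real zeros increases by at least $2k$ if $\sigma>n$, and by at least $2k-1$ if $\sigma=n$. In both cases,
\begin{equation}\label{eq:Delta}
\Delta(g)\le\Delta(f)-2k .
\end{equation}
If $\sigma>n$ then $k\ge1$, and if $\sigma=n$ the degree drops. So the induction hypothesis applies to $g$.

Consider one of the other $R(f)-k$ rises $[\alpha,\beta]$. On it $u<\sigma$, so
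\begin{equation}
\tilde u=\frac{g'}{g}=u-\frac{u'}{\sigma-u}
\end{equation}
is analytic there. Since $u'$ vanishes at both ends, $\tilde u(\alpha)=u(\alpha)<u(\beta)=\tilde u(\beta)$. Just to the right of $\alpha$, the function $u'$ is positive, and it vanishes at $\alpha$ to lower order than $u-u(\alpha)$. Hence $\tilde u(t)<\tilde u(\alpha)$ for $t$ slightly larger than $\alpha$. It follows that $\tilde u$ attains its minimum over $[\alpha,\beta]$ at an interior point. This is a strict local minimum, because $\tilde u$ is analytic and nonconstant.

The rises are disjoint, so $R(g)\ge R(f)-k$. Together with \eqref{eq:Delta}, this gives
\begin{equation}
2R(f)\le2R(g)+2k\le\Delta(g)+2k\le\Delta(f),
\end{equation}
which completes the induction.
\end{proof}

The function $f(t)=Z(-\rme^t)$ has coefficients $(-1)^jw_j$ and has $n-2c$ real zeros. Thus $\Delta(f)=2c$. Since $u'(t)=-\rme^t\mu'(-\rme^t)$, Lemma~\ref{lem:hawaii} follows.

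\section{Monotonicity of $\omega$}\label{app:omega}

The limit $\omega(0^+)=\rme-2$ is immediate. The limit $\omega(\infty)=0$ follows from $\rme^{\theta\coth\theta}=\rme^\theta\big(1+O(\theta\rme^{-2\theta})\big)$.

For $\theta>0$, let
\begin{equation}
q(\theta)=(\theta\coth\theta)'=\frac{\sinh\theta\cosh\theta-\theta}{\sinh^2\theta}>0,
\end{equation}
which satisfies $q'=2-2q\coth\theta$. Since $\omega'=q\,\rme^{\theta\coth\theta}-2\sinh\theta$, the inequality $\omega'<0$ is equivalent to
\begin{equation}
F(\theta)=\log\frac{2\sinh\theta}{q(\theta)}-\theta\coth\theta>0 .
\end{equation}
We have $F(\infty)=0$ and $F'=3\coth\theta-2/q-q$. Therefore
\begin{equation}
-q(\theta)\sinh^4\theta\;F'(\theta)=\theta^2+\theta\sinh\theta\cosh\theta-2\sinh^2\theta
=\sum_{k\ge3}\frac{k-2}{2}\,\frac{(2\theta)^{2k}}{(2k)!}>0 .
\end{equation}
So $F$ decreases strictly to zero and is positive. This proves Lemma~\ref{lem:omega}.

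\end{document}
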